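# How Deep Must a Model Be for Prefix-Tuning to Match Fine-Tuning? Twice as Deep, Plus One Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A prefix cannot change the relative attention over the input in the layer where it is inserted, but it can influence every later layer. It has therefore been unclear what prefix-tuning loses against fine-tuning in a deep model. We determine this loss exactly, as a number of layers, for causal transformers with real inputs and sufficiently wide MLPs. One frozen model with $2L+1$ layers reproduces every $L$-layer transformer to any accuracy, with a prefix whose length does not depend on the accuracy. Every frozen model with at most $2L$ layers fails to do so for almost every target, and even for almost every rank-one fine-tuning of a generic pretrained model. Longer contexts do not help: for prefixes of arbitrary length, the error is at least an inverse polynomial in their magnitude. With one more layer, it is exponentially small.

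## 1 Introduction

A pretrained transformer can be adapted through its weights, for example with low-rank updates (Hu et al., 2022), or through its context. Context-based methods include prompting, in-context learning, soft prompting (Lester et al., 2021) and the most general of them, prefix-tuning (Li & Liang, 2021).

Petrov et al. (2023) asked whether the two approaches are equally expressive. They proved that a prefix only rescales and biases the output of the attention layer that it enters. They also observed that this bias changes the attention of the next layer, and argued from experiments that deep models remain limited nonetheless. Later work showed that prompted models can be universal approximators (Wang et al., 2023; Petrov et al., 2024; Hsu & Lai, 2026). Neither line of work determines the cost of moving a task from the weights of a deep model into its context. We answer three questions.

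1. **Is there a depth at which a prefix can do everything that fine-tuning can?** Yes. A single frozen model with $2L+1$ layers reproduces all $L$-layer transformers. It reads the prefix in its odd layers and the input in its even layers.

2. **Could better pretraining save some of these layers?** No, not even one. When the target's MLPs are wide enough, $2L$ layers are too few for every choice of frozen weights and frozen MLPs. This already holds for rank-one updates.

3. **Can a longer context replace the missing layer?** No. With bounded keys and values, the error stays above a positive constant however long the context is. This covers every prompt and soft prompt of a model that normalizes the inputs of its attention layers.

## 2 Background

### 2.1 The transformer architecture

The *target* is a causal transformer with $L$ layers, width $d\ge2$, $H$ heads of dimension $d/H$, and $P$ hidden units per MLP. A layer maps $(x_i)$ to $(x_i')$ by

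$$
b_i=x_i+W_O\Big(\sum_{j\le i}A^h_{ij}W_V^h\nu(x_j)\Big)_{h\le H},\qquad A^h_{ij}\propto\exp\langle W_Q^h\nu(x_i),W_K^h\nu(x_j)\rangle,
$$

$$
x_i'=b_i+W_2\,\phi(b_i),\qquad \phi(b)=\sigma(W_1\nu(b)+\beta).
$$

Here $\nu$ is either the identity or the RMS normalization $x/\sqrt{\epsilon_{\rm rms}+|x|^2/d}$ with $\epsilon_{\rm rms}>0$. The activation $\sigma$ is real-analytic on $\mathbb R$ and is not a polynomial. We write $\theta$ for all the weights and $f_\theta$ for the output at the last position. Inputs are sequences in $[-1,1]^d$.

A *rank-one update* $(u,\gamma)$ changes the stacked query matrix of the first layer and the output matrix of each MLP:

$$
W_Q^{(1)}\mathrel{+}=u_0\gamma_0^\top,\qquad W_2^{(\ell)}\mathrel{+}=u_\ell\gamma_\ell^\top\quad(1\le\ell\le L).
$$

The updated model is $f_{\theta,u,\gamma}$. "Almost every" refers to Lebesgue measure.

### 2.2 Context-based fine-tuning of a frozen model

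We call the frozen model the *host*, and allow it to be much more general than the target. Each input position carries a state, initially a function of its token. In each layer, this state determines a query, a key and a value for each head. A *prefix* $\pi$ of length $m$ gives each head of each layer at most $m$ further pairs $(\hat k_j,\hat v_j)$. The head returns

$$
\frac{\sum_{j\le i}e^{q_i\cdot k_j}v_j+\sum_j\omega_j e^{q_i\cdot\hat k_j}\hat v_j}{\sum_{j\le i}e^{q_i\cdot k_j}+\sum_j\omega_je^{q_i\cdot\hat k_j}},\tag{1}
$$

where $\omega_j=1$. Our proofs also use *weighted* prefixes, with arbitrary $\omega_j\ge0$. The next state is a function of the current state and the head outputs. The model's output is a function of the final state of the last position.

The host has *width* $D$ if the total key dimension and the total value dimension of each layer are at most $D$. The *magnitude* $|\pi|$ is the largest absolute entry of the prefix. For a given target and input length, $\operatorname{err}(\pi)$ is the supremum over inputs of the distance between the two outputs.

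The position-wise functions above are the host's *local maps*. They may depend on the layer and the position, and their size is unrestricted. We only require them to be definable in $\mathbb R_{\rm an,exp}$ (Appendix B.1). This includes every finite expression in real constants, arithmetic, comparisons, $\exp$, $\log$ and roots. It therefore includes ReLU and gated MLPs of any depth, expert routing, normalization and rotary encodings. A host is *regular* if, for some $C$, each local map satisfies

$$|F(x)-F(y)|\le C(1+|x|+|y|)^C|x-y|.$$

Input positions are numbered from 1 whatever the prefix length, which loses nothing with rotary encodings or no encodings. By causality, prompts, soft prompts and the vector prefixes of Petrov et al. (2023) are then special cases of (1).

## 3 With $2L+1$ layers, a prefix can reproduce any fine-tuning

**Theorem 1 (Sufficiency of $2L+1$ layers).** *Let $\sigma$ be the sigmoid, tanh or SiLU. The following hosts have depth $2L+1$ and depend only on $L,d,H,\nu$.*

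*(a) There is a regular host of width $6d^2$ such that, for every target and input length, error $\varepsilon$ is achieved by a prefix of length $2^P$ and magnitude $O(\log(1/\varepsilon))$. It is also achieved by a prefix of magnitude $O(1)$ and length $O(1/\varepsilon)$.*

*(b) If $\nu$ is the identity, an attention-only transformer of width $5d+1$ achieves every error $\varepsilon>0$ with prefix length $(10d+2)2^P$. It also achieves error $\varepsilon$ with length $O(d+P\log(1/\varepsilon))$, for any analytic $\sigma$.*

The implicit constants depend on the target and the input length. The constructions are in Appendix A. The first layer reads from the prefix how to attend. After that, each target layer takes two host layers: one attends to the input, and the next evaluates the MLP by attending to the prefix.

## 4 With $2L$ layers, almost no fine-tuning can be reproduced

Theorem 1 seems wasteful. A host can attend to the input and the prefix at the same time, and all its input positions can work in parallel. Our main result is that this does not save a single layer.

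Fix a host width $D$. Set

$$
c=(4D+d)L,\qquad n=c+2,
$$

choose $r$ with $\binom{d+r}{r}>c$, and assume

$$
P\ge(nd)^{r+5}.\tag{2}
$$

If $D$ and $L$ are polynomial in $d$, then $r$ can be taken constant, so (2) asks for polynomially many hidden units. The lower bounds concern inputs of length $n$. By causality, they also apply at position $n$ of any longer input.

**Theorem 2 (Necessity of $2L+1$ layers).** *Assume (2). For almost every $(\theta,u)$, every host of width $D$ and depth at most $2L$ has the following property. For almost every $\gamma$ and every $m$, the error against $f_{\theta,u,\gamma}$ satisfies*

$$
\inf\{\operatorname{err}(\pi):\pi\text{ has length }m\}>0 .
$$

The host is chosen after $\theta$ and $u$, so it may be the pretrained model itself or a model designed for these particular updates. There is no bound on precision, on the host's weights, or on the magnitude of the prefix.

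**Corollary 1 (Exact depth of prefix-tuning).** *Assume (2), let $\sigma$ be the sigmoid, tanh or SiLU, and let $D\ge6d^2$. Say that a host reproduces $\theta$ if prefixes of some fixed length achieve arbitrarily small error against $f_\theta$. Some host of width $D$ and depth $2L+1$ reproduces every $\theta$. Every host of width $D$ and smaller depth reproduces only a null set.*

*Proof.* The first claim is Theorem 1. For the second, the reproduced set is Borel, since the zero set of the infimum at each length is closed. By Theorem 2 and Fubini's theorem, there is a fixed update $(u,\gamma)$ such that the updated model is not reproduced for almost every $\theta$. A fixed update is a translation of $\theta$. ∎

**A fine-tuned layer takes two steps, and a prefixed layer takes one.** A fine-tuned layer reads the input and then applies task-dependent weights to what it has read. In (1), the query sent to the prefix is formed before that layer's answer from the input arrives. The target alternates $2L+1$ times between the task and the input, starting with its first query and ending with its last MLP. We show that the host advances at most one step along this chain per layer.

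**The earlier positions cannot work ahead.** The main difficulty is that the first $n-1$ positions see both the task and each other. They could prepare answers for the last position. However, they do not see the last token. We show that only finitely many derivatives of their states matter, and that a dimension count limits the number of last tokens that these derivatives can help. Appendix B gives the proof.

## 5 A longer context does not replace the missing layer

The error in Theorem 2 could still tend to zero as the prefix gets longer. For regular hosts, this requires the entries of the prefix to diverge as well.

**Theorem 3 (A lower bound independent of prefix length).** *Assume (2). For almost every $(\theta,u)$, every regular host of width $D$ and depth at most $2L$, and almost every $\gamma$, there is $\varepsilon_0>0$ such that all prefixes of all lengths satisfy*

$$
\operatorname{err}(\pi)\ge\varepsilon_0\,(2+|\pi|)^{-K}.
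$$

*The exponent $K$ depends only on the host and the dimensions.*

The proof is in Appendix C. Together with Theorem 1(a), it shows that the magnitude needed for error $\varepsilon$ drops from $\varepsilon^{-\Omega(1)}$ at depth $2L$ to $O(\log(1/\varepsilon))$ at depth $2L+1$.

**Corollary 2 (Prompts cannot match a rank-one update).** *Consider transformers with RMS normalization and SiLU that satisfy (2) with $D=d$. For almost every pretrained model and almost every rank-one update, there is $\varepsilon_0>0$ such that no prompt or soft prompt, of any length, brings the pretrained model within $\varepsilon_0$ of the updated one.*

*Proof.* The pretrained model is a regular host of depth $L$ and width $d$. Its keys $W_K\nu(x)$ and values $W_V\nu(x)$ are bounded uniformly in $x$. Apply Theorem 3. ∎

## 6 Discussion and related works

**Limitations of prefixes.** The split of a head into an input part and a prefix part is due to He et al. (2022) and Petrov et al. (2023). Wang et al. (2023), Gupta et al. (2026) and Li et al. (2026) compare prefixes with weight updates within one layer. Wang et al. also give an invertibility obstruction for deep models under conditions on the weights. Meyer et al. (2025) use covering numbers to show that bounded prompts of any length have limited memory. These results do not determine the depth needed to match a fine-tuned model.

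**Universality.** Wang et al. (2023), Petrov et al. (2024), Nakada et al. (2025) and Hsu & Lai (2026) approximate broad classes of functions with prompts that grow with the accuracy. Liu et al. (2026) simulate transformers at equal depth by changing the input embedding, with width exponential in $L$ when there are several heads. Our constructions use the known device of shifting prefix logits until they dominate, as in Petrov et al. (2024) and Hsu & Lai (2026).

**Depth lower bounds.** Chen et al. (2024) separate $L$ from $L+1$ layers at finite precision. We share their use of the fact that earlier positions cannot see later ones. Our induction is modelled on pointer chasing (Nisan & Wigderson, 1993). Measuring real-valued messages by ranks of derivatives goes back to Abelson (1980), and advice prepared before a query is known appears in Pătraşcu (2010). What is new here is the control of such advice through its derivatives over all $2L$ rounds, in a way that survives approximation and unbounded prefixes.

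**Limitations.** The polynomial in (2) has high degree, and we do not cover the usual choice $P=4d$. Some relation between $P$ and $D$ is needed, since a host wide enough to read all the target's weights at once can manage with $L+1$ layers. The exponent $K$ is large, and we give no numerical bound on $\varepsilon_0$. The hosts in Theorem 1 are constructed rather than trained. Finally, the lower bounds concern continuous inputs and one causal forward pass. We do not prove the factor of two for a finite vocabulary, for suffixes, or with generated intermediate tokens.

## 7 Conclusion

The gap between prefix-tuning and fine-tuning persists in deep models, and depth measures it exactly. For targets with sufficiently wide MLPs, $2L+1$ prefixed layers reproduce all $L$-layer transformers, while $2L$ layers reproduce almost none. Neither the choice of pretrained weights nor a longer context of bounded magnitude changes this threshold.

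## A Constructing hosts with $2L+1$ layers

Let $y$ be a vector with first coordinate 1, and consider a map

$$
G(y)=Ay+\sum_{p=1}^Pc_p\,\sigma(k_p\cdot y).\tag{3}
$$

For $S\subseteq\{1,\dots,P\}$, put $k_S=\sum_{p\in S}k_p$ and $\rho_S(y)=e^{k_S\cdot y}/\sum_{S'}e^{k_{S'}\cdot y}$. Under this distribution, each $p$ belongs to $S$ independently with probability $\operatorname{sigmoid}(k_p\cdot y)$. Hence

$$
G(y)=\sum_S\rho_S(y)A_Sy,\tag{4}
$$

where $A_S=A+\sum_{p\in S}c_pe_1^\top$ for the sigmoid and $A_S=A+\sum_{p\in S}c_pk_p^\top$ for SiLU. The case of tanh follows from $\tanh t=2\operatorname{sigmoid}(2t)-1$.

**Proof of Theorem 1(a).** The state holds $x\in\mathbb R^d$ and four $d\times d$ matrices. An even layer has no prefix. It performs the target's attention step, using the stored matrices as $W_Q,W_K,W_V,W_O$.

An odd layer has one head, with query $y=(1,\nu(x))$ and with zero keys and values on the input. Its output is read as a $d\times(d+1)$ matrix $A'$ and four $d\times d$ matrices. The local map replaces $x$ by $x+A'y$ and stores the four matrices. This host is regular, and its width is $d(d+1)+4d^2\le6d^2$.

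In layer $2\ell+1$, let $G$ be the MLP of target layer $\ell$, with $G=0$ for $\ell=0$. For each $S$, use the key $k_S+Be_1$. Its value consists of $A_S$ and the attention matrices of target layer $\ell+1$, taken to be zero if $\ell=L$.

The prefix contributes at least $e^B$ to the denominator of (1), and each input position contributes 1. By (4), the layer evaluates the MLP and loads the next matrices with error $O(e^{-B})$. All maps are locally Lipschitz, so the final error is $O(e^{-B})$. For the second claim, drop the shift $Be_1$ and repeat each pair $\lceil e^B\rceil$ times. ∎

**Proof of Theorem 1(b).** The state is $y=(1,x,q,k,v,o)\in\mathbb R^{d'}$, where $d'=5d+1$. An even layer runs $H$ heads on the registers $q,k,v$ and adds the result to $o$.

An odd layer must do three things. It replaces $x$ by the result of the MLP step applied to $x+W_Oo$, which is skipped in layer 1. It replaces $q,k,v$ by the next layer's projections of the new $x$. It also clears $o$. The required increment of $y$ has the form (3).

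Use one head with query $y$ and with zero keys and values on the input. For each $S$, each $a\le d'$ and each sign, include the pair

$$
\big(k_S\pm s\,e_a+Be_1,\ \ \pm(d'/s)A_Se_a\big).
$$

As $B\to\infty$, the head's output tends to

$$
\sum_S\rho_S(y)\,\frac{d'\sum_a s^{-1}\sinh(sy_a)A_Se_a}{\sum_a\cosh(sy_a)}.
$$

This tends to $G(y)$ as $s\to0$. Both limits are uniform on bounded sets, which proves the first claim.

For general analytic $\sigma$, Bernstein's theorem approximates $\sigma\circ\log$ on a compact positive interval to error $\varepsilon$ by a polynomial of degree $O(\log(1/\varepsilon))$. Combining this with $y_a\approx\sinh(sy_a)/s$ approximates $G$ by a sum $\sum_iv_ie^{\tilde k_i\cdot y}$ of $O(d+P\log(1/\varepsilon))$ terms. The pairs $(\tilde k_i,e^Bv_i)$, together with $(Be_1,0)$, produce this sum as $B\to\infty$. ∎

## B The lower bound for $2L$ layers

Write an input as $(z,w)$, where $w$ is the last token and $z\in\mathbb R^N$, with $N=(n-1)d$, contains the others. Define

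$$
Q=n^2(nd)^{r+1},\quad J=LQ+1,\quad a_0=1,\quad a_{\ell+1}=r(ca_\ell+2)+1,\quad a_*=a_L+1.
$$

Assumption (2) gives $P\ge J(c+1)$. Theorem 2 follows immediately from the next statement.

**Proposition 1 (Local lower bound).** *For almost every $(\theta,u)$, there are $z_0\in(-1,1)^N$ and $w^1,\dots,w^J\in(-1,1)^d$ with the following property. Take any host of width $D$ and depth at most $2L$. For almost every $\gamma$, every $m$ and all sufficiently small $\delta>0$, every weighted prefix of length $m$ has error greater than $\delta^{a_*}$ at some input $(z,w^j)$ with $|z-z_0|_\infty<\delta$.*

The exponent $a_*$ does not depend on $m$. Appendix C relies on this.

### B.1 Small definable functions have small derivatives

A set or function is *definable* if it is described by a first-order formula over the reals using arithmetic, order, $\exp$, and analytic functions restricted to compact boxes. This structure is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries & Miller, 1994). We use three consequences (van den Dries & Miller, 1996, §4).

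- A definable family of nonempty sets has a definable choice function.
- For any finite $p$, there is a $C^p$ cell decomposition compatible with finitely many given definable sets, on whose cells finitely many given definable functions are $C^p$.
- A definable set with empty interior is null.

A *box* is a definable set $(0,\delta_0)\times U$ with $U$ open and nonempty. Its first coordinate is $\delta$. "Smooth" means $C^p$ for a fixed $p$ larger than the number of derivatives taken below.

**Lemma 1.** *(a) In a finite definable partition of a box, some part contains a box. A definable function on a box is smooth on a smaller box.*

*(b) If $F$ is definable and $F=O(\delta^a)$ on a box, then its partial derivatives in the $U$ variables are $O(\delta^a)$ on a smaller box.*

*Proof.* (a) Take a cell decomposition with $\delta$ as the last coordinate. Over an open cell of $U$, the lowest cell has the form $\{0<\delta<h(\xi)\}$ with $h$ positive and continuous. It contains a box.

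(b) Dividing by $\delta^a$, we may assume that $F$ is bounded and scalar. By (a), assume that $F$ is smooth and that $\partial_iF$ and $\partial_\delta\partial_iF$ have constant signs. Then $|\partial_iF|$ is monotone in $\delta$ and has a definable limit in $[0,\infty]$ as $\delta\to0$. Shrink $U$ so that this limit is either finite and continuous, or identically infinite.

In the first case, monotonicity bounds $|\partial_iF|$ on a smaller box. In the second, its integral over a fixed segment in direction $i$ diverges, by monotone convergence. Since $\partial_iF$ has constant sign, this contradicts the boundedness of $F$. ∎

Thus, after shrinking the box, differentiation along bounded definable vector fields preserves a bound $O(\delta^a)$. We shrink finitely many times below, without always saying so.

### B.2 Two properties of almost every target

Let $Z^\ell$ collect the states of the first $n-1$ positions of the updated target after $\ell$ layers, so that $Z^0=z$. Let $b_\ell$ be the state of the last position after the attention step of layer $\ell$. Write $\phi_\ell$ for the feature map of that layer's MLP. Put $b_0=w$, $\phi_0=\nu$ and

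$$g_\ell=\gamma_\ell\cdot\phi_\ell(b_\ell).$$

At the last position, the update adds $u_0g_0$ to the first query and $u_\ell g_\ell$ to the output of the $\ell$-th MLP. Therefore

$$
b_{\ell+1}=\Psi_\ell(b_\ell,g_\ell,Z^\ell),\qquad f_{\theta,u,\gamma}=b_L+W_2^{(L)}\phi_L(b_L)+u_Lg_L,\tag{5}
$$

where $\Psi_\ell$ is analytic and does not involve $\gamma$. For $0\le\ell<L$, define the $d\times N$ matrices

$$
C_i=(\partial_g^i\partial_Z\Psi_\ell)(b_\ell,g_\ell,Z^\ell)\,\partial_zZ^\ell .
$$

Fix a set $\mathcal M$ of $c+1$ multi-indices in $d$ variables, each of order at most $r$.

**Lemma 2.** *For almost every $(\theta,u)$, we have $u_L\ne0$, and there are $z_0$ and nonzero $w^1,\dots,w^J$ in the open cubes such that the following hold at $z=z_0$ for almost every $\gamma$.*

*(N1) For each $w^j$ and each $0\le\ell<L$, the $N\times N$ matrix obtained by stacking $C_0,\dots,C_c$ is invertible.*

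*(N2) For each $1\le\ell\le L$, the $J(c+1)$ vectors $(\partial^\mu\phi_\ell)(b_\ell)$, over $\mu\in\mathcal M$ and the tokens $w^j$, are linearly independent.*

*Proof.* Each condition is the nonvanishing of a determinant or Gram determinant that is analytic in all of $(\theta,u,z,w^1,\dots,w^J,\gamma)$. A nonzero analytic function vanishes only on a null set. By Fubini's theorem, it suffices to give one example for each condition separately. In both examples $\gamma=0$.

*(N1).* Make the first $\ell$ layers the identity by setting $W_O=W_2=0$ there. In layer $\ell+1$, take $W_V=W_O=I$, and give every head the logits $\nu(x_i)_2\,\nu(x_j)_1$. Take $w=se_2$. Take $u_\ell=e_2$ if $\ell\ge1$, and $u_0=W_Qe_2$ if $\ell=0$.

Use $y_i=\nu(x_i)$, for $i<n$, as local coordinates for $z$, and choose the $y_{i1}$ distinct. The last position gives position $i$ the attention

$$
A_i(t)=\frac{e^{ty_{i1}}}{1+\sum_{j<n}e^{ty_{j1}}},
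$$

where $t$ is a function of $g$ with nonzero derivative.

The first coordinate of the attention output is $\partial_t\log(1+\sum_je^{ty_{j1}})$. It depends on $z$ only through the $y_{i1}$, and its partial derivatives in them are $(tA_i)'$. Coordinate $p\ge2$ depends only on the $y_{i1}$ and the $y_{ip}$, and its partial derivatives in the latter are $A_i$.

After reordering, the stacked matrix is therefore block triangular. Its diagonal blocks are the Wronskian matrices, in $g$, of the families $((tA_i)')_{i<n}$ and $(A_i)_{i<n}$. The $A_i$ are linearly independent because their exponents are distinct. So are the $(tA_i)'$, because a constant combination of the $tA_i$ vanishes at $t=0$. Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $s$ so that $t$ avoids the zeros of both Wronskians. Passing from $t$ to $g$ multiplies them by a nonzero factor.

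*(N2).* Set every $W_O$ and $W_2$ to zero and take the $w^j$ distinct, so that $b_\ell=w^j$. We claim that the functions

$$(k,\beta)\mapsto\partial_b^\mu\,\sigma(k\cdot\nu(b)+\beta)\big|_{b=w^j}$$

are linearly independent. We use the differentiation argument of Leshno et al. (1993).

A linear relation gives a combination $\mathcal D$ of the functionals $\partial^\mu|_{w^j}$ that annihilates every $\sigma(k\cdot\nu+\beta)$. Differentiate in $k$ at $k=0$. No derivative of $\sigma$ vanishes identically, so $\mathcal D$ annihilates every polynomial in $\nu$. The map $\nu$ is a diffeomorphism onto its image. By Hermite interpolation, these polynomials have arbitrary derivatives up to order $r$ at the $w^j$. Hence the relation is trivial.

We can therefore choose $J(c+1)\le P$ pairs $(k,\beta)$ at which the evaluation matrix is invertible. Use them as hidden units. ∎

### B.3 What the last position has received

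Fix the objects given by Lemma 2, a host, and $m$. Pad the host with idle layers to depth $2L$.

Suppose that Proposition 1 fails for this $m$ on a set of $\gamma$ that is not null. Restricted to a large ball, this set is definable, so it has interior. For each $\gamma$ in it, the values of $\delta$ that admit a prefix with error at most $\delta^{a_*}$ on the test inputs accumulate at 0. By o-minimality, they include an interval $(0,\delta_1)$. Lemma 1(a) and definable choice then give such a prefix $\pi(\delta,\gamma)$, smooth on a box.

Put $z=z_0+\delta\zeta$ with $\zeta\in(-1,1)^N$. We work on boxes in $(\delta,\zeta,\gamma)$, and all derivatives are taken at fixed $\delta$. By Lemma 1(a), we may assume that every function below is smooth and that every matrix, including every Jacobian, has constant rank. By continuity, we may also assume that the matrices in (N1) and (N2) have smallest singular values bounded away from zero.

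Let $M$ collect all the host's keys and values at the first $n-1$ positions, together with $Z^0,\dots,Z^{L-1}$. It has at most $(n-1)c$ coordinates. **By causality, $M$ does not depend on $w$.**

Fix $w\in\{w^1,\dots,w^J\}$. For $1\le t\le2L$, define the following at the last position in host layer $t$:

- $q_t$ collects the queries;
- $I_t$ collects the sums $\sum_{j<n}e^{q\cdot k_j}(v_j,1)$, one for each head;
- $T_t$ collects the sums $\sum_j\omega_je^{q\cdot\hat k_j}(\hat v_j,1)$, one for each head.

We also append the target's intermediate values, one in each round. For $0\le\ell<L$:

- append $b_\ell$ to $q_{2\ell+1}$ and $g_\ell$ to $T_{2\ell+1}$;
- append $(b_\ell,g_\ell)$ to $q_{2\ell+2}$ and $b_{\ell+1}$ to $I_{2\ell+2}$.

By (1) and (5), for fixed $\delta$ there are smooth maps $\mathcal I_t,\mathcal T_t$ with

$$
I_t=\mathcal I_t(q_t,M),\qquad T_t=\mathcal T_t(q_t,\gamma).\tag{6}
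$$

The $I_t$ have at most $c$ coordinates in total, and so do the $T_t$. Let $\tau_t=(I_s,T_s)_{s\le t}$, and let $q_{2L+1}$ be the host's output. For $0\le t\le2L$, the vector $q_{t+1}$ is a function of $\tau_t$.

At each point of the box, define the subspaces

$$
\begin{aligned}
X_t&=\textstyle\bigcap_{s\le t}\ker\big(\partial_M\mathcal I_s(q_s,M)\,\partial_zM\big),\\
E_p&=\operatorname{span}\{\nabla_\gamma\partial_z^\mu M_i:\ |\mu|\le p,\ \text{all }i\},\\
S_t&=\text{the span of the rows of }\partial_\gamma\mathcal T_s(q_s,\gamma),\ s\le t,\\
Y_t&=(E_1+S_t)^\perp\quad(t\ge1).
\end{aligned}
$$

The derivatives of $\mathcal I_s$ and $\mathcal T_s$ are taken with $q_s$ held fixed. The space $X_t$ consists of directions in $z$, and $Y_t$ consists of directions in $\gamma$. We take $X_0$ and $Y_0$ to be the whole spaces. Counting coordinates gives

$$
\operatorname{codim}X_t\le c,\qquad\dim S_t\le c,\qquad\dim E_{r+1}\le(n-1)c\,(N+1)^{r+1}\le Q.\tag{7}
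$$

The space $E_{r+1}$ is the same for all $w$. We write $\Pi_X$ for the orthogonal projection onto $X$.

**Lemma 3.** *(i) The derivatives of $\tau_t$ and $q_1,\dots,q_{t+1}$ vanish along $X_t$ and along $Y_t$.*

*(ii) For $\ell<L$, the derivatives of $Z^\ell$, $\partial_zZ^\ell$ and $\Pi_{X_{2\ell+1}}$ vanish along $Y_{2\ell}$.*

*(iii) Differentiating a smooth section of $Y_{2\ell+2}^\perp$ at most $r$ times along smooth vector fields in $X_{2\ell+1}$ gives a vector in $E_{r+1}+S_{2\ell+2}$.*

*Proof.* (i) We use induction on $t$. For $t=0$, the vector $q_1$ is constant. For $t\ge1$, the subspaces decrease with $t$, so $dq_t$ and $d\tau_{t-1}$ vanish on them. By (6) and the definitions, so do $dI_t$ and $dT_t$. Since $\tau_t$ has constant rank, each vector in $\ker d\tau_t$ is tangent to a level set of $\tau_t$. On that level set, $q_{t+1}$ is constant.

(ii) For $\ell\ge1$, both $M$ and $\partial_zM$ have zero derivative along $Y_{2\ell}\subseteq E_1^\perp$. By (i), so do $q_1,\dots,q_{2\ell+1}$. The constant-rank matrix that defines $X_{2\ell+1}$ therefore has zero derivative, and so does the projection onto its kernel. For $\ell=0$, neither $Z^0$ nor $I_1$ depends on $\gamma$, and $X_1=\ker\partial_zI_1$.

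(iii) Locally, the section is a combination, with smooth coefficients, of the generators of $E_1$ and $S_{2\ell+2}$. Taking at most $r$ derivatives in $z$ sends the generators of $E_1$ into $E_{r+1}$. The generators of $S_{2\ell+2}$ are smooth functions of $q_1,\dots,q_{2\ell+2}$ and $\gamma$. By (i), their derivatives along $X_{2\ell+1}$ vanish. The product rule finishes the proof. ∎

### B.4 The host stays one step behind

Let $\Phi_\ell$ be the vector in $\gamma$-space with $\phi_\ell(b_\ell)$ in block $\ell$ and zeros elsewhere. Call $w$ *$\ell$-hard* if, throughout the current box,

$$
|\Pi_{Y_{2\ell}}\Phi_\ell|>\delta^{a_\ell}.
$$

For such $w$, the vector field

$$
\eta=\delta^{a_\ell}\,\Pi_{Y_{2\ell}}\Phi_\ell\big/|\Pi_{Y_{2\ell}}\Phi_\ell|^2
$$

is bounded and lies in $Y_{2\ell}$. Write $\eta F$ for the derivative of $F$ along $\eta$. By Lemma 3(i),

$$
\eta b_\ell=0,\qquad\eta g_\ell=\delta^{a_\ell}.\tag{8}
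$$

In words, the task can be changed so that $g_\ell$ moves while nothing that the last position has received in $2\ell$ layers does.

All $J$ tokens are $0$-hard for small $\delta$, since $\nu(w)\ne0$. We now show, for $\ell<L$, that on a smaller box all but at most $Q$ of the $\ell$-hard tokens are $(\ell+1)$-hard. Write $a=a_\ell$, $a'=ca+1$ and $X=X_{2\ell+1}$.

**Step 1: the input can move $b_{\ell+1}$ in every direction without changing $\tau_{2\ell+1}$.** We claim that, for each $\ell$-hard token, the smallest singular value of the $d\times N$ matrix $C_0\Pi_X$ exceeds $\delta^{a'}$ on a smaller box.

Suppose not. Lemma 1(a) and definable choice give, on some box, a smooth unit vector $\lambda\in\mathbb R^d$ with $|\lambda^\top C_0\Pi_X|\le\delta^{a'}$. By (8) and Lemma 3(ii), we have $\eta\Pi_X=0$ and $\eta C_i=\delta^aC_{i+1}$. Let $\Omega$ be the matrix with rows

$$
\eta^j(\lambda^\top C_0)=\sum_{i=0}^j\binom ji\delta^{ia}(\eta^{j-i}\lambda)^\top C_i,\qquad 0\le j\le c.
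$$

The rows of $\Omega\Pi_X$ are $\eta^j(\lambda^\top C_0\Pi_X)$. Lemma 1(b) therefore gives $\Omega\Pi_X=O(\delta^{a'})$.

On the other hand, $\Omega=R\,\Delta\,C$. Here $C$ is the stacked matrix of (N1), and $\Delta=\operatorname{diag}(\delta^{ia}I_d)_{0\le i\le c}$. The matrix $R$ is block lower triangular with diagonal blocks $\lambda^\top$, and its entries are bounded by Lemma 1(b). The square matrix $R\operatorname{diag}(\lambda,\dots,\lambda)$ is bounded and unit lower triangular, so it has a bounded inverse. Consequently, for some constant $c_0>0$,

$$
|y^\top\Omega|\ge c_0\,\delta^{ca}\quad\text{for every unit vector }y\in\mathbb R^{c+1}.
$$

Since $\operatorname{codim}X\le c$, at each point some unit vector $y$ has $\Omega^\top y\in X$. For this $y$, we get $y^\top\Omega=y^\top\Omega\Pi_X=O(\delta^{ca+1})$. This is a contradiction for small $\delta$, which proves the claim.

By Lemma 3(i), $b_\ell$ and $g_\ell$ have zero derivative along $X$. Hence the derivative of $b_{\ell+1}$ along $X$ is $C_0$. Using the pseudoinverse, define the vector fields

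$$
V_i=\delta^{a'+1}(C_0\Pi_X)^+e_i,\qquad1\le i\le d.
$$

They lie in $X$ and satisfy $V_ib_{\ell+1}=\delta^{a'+1}e_i$. Their length in the $z$ coordinates is less than $\delta$, so they are bounded in the $\zeta$ coordinates.

**Step 2: the earlier positions can help at most $Q$ tokens.** Shrink the box so that each $\ell$-hard token is either $(\ell+1)$-hard or satisfies

$$
|\Pi_Y\Phi_{\ell+1}|\le\delta^{a_{\ell+1}},\qquad Y=Y_{2\ell+2},\tag{9}
$$

throughout. Suppose that $J'$ tokens satisfy (9), and take one of them.

For $\mu\in\mathcal M$, apply $V^\mu=V_1^{\mu_1}\cdots V_d^{\mu_d}$ to the identity

$$
\Phi_{\ell+1}=\Pi_{Y^\perp}\Phi_{\ell+1}+\Pi_Y\Phi_{\ell+1}.
$$

The left side becomes $\delta^{|\mu|(a'+1)}\Phi^\mu$, where $\Phi^\mu$ has $(\partial^\mu\phi_{\ell+1})(b_{\ell+1})$ in block $\ell+1$ and zeros elsewhere. The first term on the right becomes a vector in $E_{r+1}+S_{2\ell+2}$, by Lemma 3(iii). The second remains $O(\delta^{a_{\ell+1}})$, by Lemma 1(b). Since $a_{\ell+1}=r(a'+1)+1$,

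$$
\operatorname{dist}(\Phi^\mu,\ E_{r+1}+S_{2\ell+2})=O(\delta).
$$

Over the $J'$ tokens, this gives $J'(c+1)$ vectors. They are uniformly linearly independent by (N2). Because $E_{r+1}$ is common to all tokens, (7) puts them within $O(\delta)$ of a single subspace of dimension at most $Q+J'c$. For small $\delta$, this forces $J'(c+1)\le Q+J'c$, that is, $J'\le Q$.

**End of the proof.** Since $J>LQ$, some token is $L$-hard on some box. Let $\eta$ be its vector field. Lemma 3(i) gives $\eta q_{2L+1}=0$, while (5) and (8) give

$$\eta f_{\theta,u,\gamma}=\delta^{a_L}u_L.$$

By the choice of the prefix, $q_{2L+1}-f_{\theta,u,\gamma}=O(\delta^{a_L+1})$. Lemma 1(b) then yields $\delta^{a_L}u_L=O(\delta^{a_L+1})$, which contradicts $u_L\ne0$.

The exceptional set of $\gamma$ is therefore null for each $m$, and so is its union over $m$. This proves Proposition 1 and Theorem 2. ∎

## C Prefixes of unlimited length

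Near finitely many inputs, a long prefix can be replaced by a short weighted one. This is the classical moment-matching use of Carathéodory's theorem.

**Lemma 4.** *For a regular host there is $\kappa>0$, depending only on the host and $n$, with the following property. For every $p\ge1$ there is $m_p$ such that every prefix of magnitude at most $\Lambda$, where $\Lambda\ge2$, can be replaced by a weighted prefix of length $m_p$. On inputs $(z,w^j)$ in the cube with $|z-z_0|_\infty<\delta\le\Lambda^{-\kappa}$, the replacement changes the output by at most $\Lambda^\kappa(\Lambda^\kappa\delta)^p$.*

*Proof.* Write $\operatorname{poly}(\Lambda)$ for a power of $\Lambda$ whose exponent depends only on the host and $n$. Consider any weighted prefix whose keys and values have entries at most $\Lambda$ in absolute value. A head's output is a convex combination of values. If each logit changes by at most $t$, the output changes by at most $2t$ times the largest norm of a value. Neither fact depends on the weights or on the number of pairs. By regularity, all states are bounded by $\operatorname{poly}(\Lambda)$, and all layers are $\operatorname{poly}(\Lambda)$-Lipschitz on that range.

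Fix a head with a nonempty prefix. It receives at most $nJ$ queries $q$ on the inputs $(z_0,w^j)$. Associate with each prefix pair the vector

$$
\big(e^{q\cdot\hat k}\,\hat k^\mu\,(\hat v,1)\big)_{q,\ |\mu|<p}.
$$

Its dimension has a bound $m_p$ that does not depend on the prefix. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $m_p$ of them. Keep those pairs, with those weights.

Now run the original prefix on an input in the statement. Each query has the form $q+h$, with $q$ one of the queries above and $|h\cdot\hat k|\le s$ for all prefix keys, where $s=\operatorname{poly}(\Lambda)\delta$. For large enough $\kappa$, we have $s\le1$.

Let $Z_q=\sum_je^{q\cdot\hat k_j}$. The weighted prefix has the same total at $q$. Expand $e^{h\cdot\hat k}$ to order $p-1$, with remainder at most $es^p$. The Taylor polynomials have equal sums for the two prefixes. Hence each coordinate of the numerator of (1), and also its denominator, changes by at most $2e\Lambda s^pZ_q$. Both denominators are at least $Z_q/e$. The head's output therefore changes by at most $\operatorname{poly}(\Lambda)s^p$.

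Propagating these changes through the layers multiplies them by $\operatorname{poly}(\Lambda)$. Taking $\kappa$ large enough proves the lemma. ∎

**Proof of Theorem 3.** Take $p=2a_*+3$. Choose $\delta_0\le1/2$ so that Proposition 1 holds with $m=m_p$ for all $\delta\le\delta_0$, and so that the test inputs lie in the cube. Given a prefix $\pi$ of any length, put

$$\Lambda=2+|\pi|,\qquad\delta=\delta_0\Lambda^{-2\kappa}.$$

Then $\Lambda^\kappa\le\delta^{-1/2}$. Lemma 4 gives a weighted prefix of length $m_p$ whose outputs on the test inputs differ from those of $\pi$ by at most

$$\delta^{(p-1)/2}=\delta^{a_*+1}\le\tfrac12\delta^{a_*}.$$

By Proposition 1, that weighted prefix has error greater than $\delta^{a_*}$ on one of these inputs. Therefore

$$
\operatorname{err}(\pi)\ge\tfrac12\,\delta_0^{a_*}\,(2+|\pi|)^{-2\kappa a_*}.\qquad∎
$$
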